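\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\ini}{in}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb R}
\newcommand{\Sset}{\mathcal S}
\newcommand{\Tset}{\mathcal T}
\newcommand{\cC}{\bar{\mathcal C}}
\newcommand{\Ncone}{\mathcal N}
\newcommand{\Kcone}{\mathcal K}
\newcommand{\W}{\mathcal W}
\newcommand{\eps}{\varepsilon}

\title{Quadratic Convexification Beyond the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which compact regions of $\R^n$, $n\ge3$, have a lifted convex hull with an exact finite semidefinite representation. For a region of $\R^3$ enclosed by a component of a generic algebraic surface of degree at least five, we prove that a representation exists if and only if the region is convex. In three variables, exact convexification for all quadratic objectives is therefore not confined to regions bounded by quadrics. For regions defined by irreducible quadratic or linear inequalities with independent active gradients, we give a necessary and sufficient condition in every dimension $n\ge3$. The constraints may be nonconvex and arbitrary in number, and the hull has either a formulation of polynomial size or none. The positive results come from the contact points of exposed nonnegative quadratics. The negative results come from weighted rescalings at a boundary point.
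\end{abstract}

\section{Introduction}

Let $\Sset\subset\R^n$ be compact, and write $\hat x=(1,x)$. We study the lifted convex hull
\[
\cC(\Sset):=\conv\{\hat x\hat x^\top\mid x\in\Sset\}.
\]
Minimizing a quadratic over $\Sset$ amounts to minimizing a linear function over $\cC(\Sset)$. We call $\Sset$ \emph{representable} if $\cC(\Sset)$ is a projection of the solution set of a finite linear matrix inequality. A representable set thus has a single semidefinite formulation that is exact for every quadratic objective.

Zhang, Ouyang and Yang \cite{ZOY} proved that
\[
\mathcal G:=\{x\in\R^2\mid x_1\ge\tfrac12,\ x_2\ge\tfrac12,\ x_1x_2\le1\}
\]
is representable, and they treated an unbounded analogue in \cite{ZOY2}. The set $\mathcal G$ is nonconvex, and its curved side crosses its other sides. We determine how much of this freedom survives in higher dimensions.

As in \cite{ZOY}, we identify a quadratic with its coefficient matrix and work with the mutually dual cones
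\[
\Ncone(\Sset):=\{q\mid \deg q\le2,\ q\ge0\text{ on }\Sset\},
\qquad
\Kcone(\Sset):=\cone\{\hat x\hat x^\top\mid x\in\Sset\}.
\]
The hull $\cC(\Sset)$ is the section $Y_{00}=1$ of $\Kcone(\Sset)$. We say that $q$ is PSD if it is nonnegative on all of $\R^n$.

For $n\ge3$, the full-dimensional regions known to be representable are bounded by planes and quadrics. They include three-dimensional polytopes \cite{AB}, a ball with one linear cut \cite{SZ} or with non-intersecting cuts \cite{BY}, and the intersection of two balls \cite{KOY,Burer}. Non-intersecting hollows may also be removed \cite{YAB,JY}. For three balls or two general ellipsoids, the literature offers strong relaxations \cite{Burer,BA}. In the other direction, Scheiderer \cite{Sch} proved that every semialgebraic set of dimension at least two has a polynomial image whose closed convex hull has no semidefinite representation. Bodirsky, Kummer and Thom \cite{BKT} showed that the copositive cone of order five has none, so a four-dimensional simplex is not representable. Nishijima \cite{Nish} extended this to symmetric cones of rank at least five. Convex hulls of curves \cite{SchCurves} and positively curved convex bodies \cite{HN} do have semidefinite representations. The latter result concerns $\Sset$ itself, and hence only linear objectives.

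Our first contribution concerns smooth bodies in $\R^3$. A generic such body is representable exactly when it is convex. The main work is to construct uniform certificates for quadratics that approach the square of a tangent plane. We show that four of their contact points must then collide as the intersection of two conics, and that the limiting pencil of conics has one of only two forms.

Our second contribution is a classification for quadratic constraints in every dimension $n\ge3$, under the linear independence constraint qualification. Representability fails at a ridge with a nonconvex side, at a ridge that does not lie in a hyperplane, and at any corner other than a polyhedral vertex in $\R^3$. There are no other obstructions. In particular, $\mathcal G\times[0,1]$ is not representable, although both factors are.

Section~\ref{sec:main} states the two theorems. Section~\ref{sec:ovaloid} treats smooth convex bodies. Section~\ref{sec:obstruction} develops the obstructions and completes the first theorem. Section~\ref{sec:qcqp} proves the second, and Section~\ref{sec:conclusion} lists what remains open.

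\section{Classification of representable regions}\label{sec:main}

\subsection{Main theorems}

\begin{theorem}[Smooth bodies]\label{thm:smooth}
Let $d\ge5$. For Lebesgue-almost every real polynomial $G$ of degree at most $d$ in three variables, the surface $G=0$ is smooth and the following holds. If $\Sset$ is the compact region enclosed by a compact connected component of this surface, then $\Sset$ is representable if and only if it is convex.
\end{theorem}

For the second theorem, let
\begin{equation}\label{eq:qcqp}
\Sset=\{x\in\R^n\mid g_1(x)\ge0,\dots,g_m(x)\ge0\},
\end{equation}
where each $g_i$ has degree one or two and is irreducible over $\R$. We call \eqref{eq:qcqp} \emph{regular} if the gradients of the active constraints are linearly independent at every point of $\Sset$.

Let $Q_i$ be the quadratic part of $g_i$. At a smooth point of $g_i=0$, the restriction of $Q_i$ to the tangent hyperplane is the \emph{tangent form}. It has one positive and one negative eigenvalue fewer than the coefficient matrix of $g_i$. We say that $g_i$ has \emph{convex type} if this matrix has at most one positive eigenvalue. At a smooth point, this means that the tangent form is negative semidefinite, or equivalently that $\{g_i\ge0\}$ is locally convex.

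\begin{theorem}[Quadratic constraints]\label{thm:qcqp}
Let $n\ge3$, and let \eqref{eq:qcqp} be nonempty, compact and regular. Then $\Sset$ is representable if and only if the following hold at every point of $\Sset$.
\begin{enumerate}[label=\textup{(C\arabic*)}]
\item If two constraints are active, both have convex type.
\item If two constraints are active, some nontrivial linear combination of them is a product of two polynomials of degree at most one.
\item If three constraints are active, then $n=3$ and all three are affine.
\end{enumerate}
In that case $\cC(\Sset)$ has a semidefinite representation of size polynomial in $m$ and $n$.
\end{theorem}

We add three remarks. First, both alternatives of Theorem~\ref{thm:smooth} occur on open sets of polynomials, as one sees by perturbing a sphere or a torus. Theorem~\ref{thm:ovaloid} gives explicit sufficient conditions in the convex case. Second, Theorem~\ref{thm:qcqp} shows that the non-intersection hypotheses of \cite{BY,YAB} cannot be dropped for regular regions with $n\ge3$, however many auxiliary variables are used. Third, the negative statements concern formulations that do not depend on the objective. They make no claim about the complexity of a single instance.

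\subsection{Road map of the proof}

Both directions of both theorems can be read in terms of sums of squares. Let $\W$ be a finite-dimensional space of real functions on a set, let $v$ be a vector of basis functions, and put $\Sigma\W:=\{v^\top Bv\mid B\succeq0\}$. This cone is closed under pointwise limits. Indeed, the values of $v^\top Bv$ at finitely many points where the vectors $v(x)$ span give a bound on $B$. The next lemma is a form of Scheiderer's criterion \cite{Sch}; see also \cite{GPT}.

\begin{lemma}\label{lem:sos}
A nonempty compact semialgebraic set $\Sset$ is representable if and only if $\Ncone(\Sset)|_\Sset\subseteq\Sigma\W$ for some finite-dimensional space $\W$ of functions on $\Sset$. The functions can then be chosen semialgebraic.
\end{lemma}

\begin{proof}
Given $\W$, the identity $q=v^\top Bv$ on $\Sset$ is a linear condition on $(q,B)$. Thus $\Ncone(\Sset)$ has a semidefinite representation, and so has its dual.

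Conversely, let $\cC(\Sset)=\{\pi(Z)\mid Z\succeq0,\ Z\in\mathcal L\}$ with $\pi$ and $\mathcal L$ affine. After restricting to a face, we may assume that $\mathcal L$ contains a positive definite matrix. Choose a semialgebraic feasible $Z(x)$ with $\pi(Z(x))=\hat x\hat x^\top$. For $q\in\Ncone(\Sset)$, duality gives $B\succeq0$ and $\beta\ge0$ with $q\bullet\pi(Z)=B\bullet Z+\beta$ on $\mathcal L$. Hence $q(x)=\|B^{1/2}Z(x)^{1/2}\|_F^2+\beta$. Let $\W$ be spanned by $1$ and the entries of $Z(x)^{1/2}$.
\end{proof}

For the positive results we need only treat exposed rays.

\begin{lemma}\label{lem:exposed}
Let $\Sset$ be compact with nonempty interior. Then $\Ncone(\Sset)$ is the closed conic hull of its exposed rays. If $q$ spans an exposed ray, then every member of $\Ncone(\Sset)$ that vanishes at all zeros of $q$ in $\Sset$ is a multiple of $q$.
\end{lemma}

\begin{proof}
The cone is closed and pointed, so the first claim is Straszewicz's theorem \cite[Section 18]{Rock}. An exposing functional lies in $\Kcone(\Sset)$. It is therefore a positive combination of evaluations at zeros of $q$, which gives the second claim.
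\end{proof}

For the negative results we pass to sections. If $e\in\Ncone(\Sset)$, then
\begin{equation}\label{eq:section}
\cC(\Sset\cap\{e=0\})=\{Y\in\cC(\Sset)\mid e\bullet Y=0\}.
\end{equation}
Representability is thus inherited when a quadratic constraint is made active. Taking for $e$ a sum of affine squares shows that it is also inherited by affine slices.

\section{Representability of smooth convex bodies}\label{sec:ovaloid}

In this section $\Sset\subset\R^3$ is an \emph{ovaloid}. By this we mean a compact convex body whose boundary $X$ has positive Gaussian curvature, such that $\Sset=\{G\ge0\}$ near $X$ for a polynomial $G$ with $\nabla G\ne0$ on $X$. Near each point of $X$ there are affine coordinates $(w,z)$, $w=(x,y)$, in which
\[
\Sset=\{z\ge\phi(w)\},\qquad \phi=\phi_2+\phi_3+\phi_4+\cdots,
\]
where $\phi_k$ is a form of degree $k$ and $\phi_2$ is positive definite.

\begin{theorem}\label{thm:ovaloid}
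An ovaloid is representable if it satisfies the following conditions.
\begin{enumerate}[label=\textup{(O\arabic*)}]
\item $X$ contains no arc of a conic.
\item If $q\in\Ncone(\Sset)$ is not an affine square, then $q|_X$ has finitely many zeros. At each of them, either its Hessian is nonzero or its lowest-order part is a quartic form with four distinct complex roots.
\item At no point of $X$ does $\phi_2$ divide both $\phi_3$ and $\phi_4$.
\end{enumerate}
\end{theorem}

Condition (O3) says that the complex tangent lines $z=\phi_2=0$ have contact of order at most four. It therefore does not depend on the coordinates.

Let $\mathcal E$ be the set of unit-norm generators of the exposed rays of $\Ncone(\Sset)$ that are not affine squares. By Lemma~\ref{lem:exposed}, each $q\in\mathcal E$ has four affinely independent zeros, so it is not PSD. A zero in $\Sset$ with vanishing gradient would make $q$ PSD. Thus the zeros lie on $X$, and at each of them $\nabla q$ is a positive multiple of $\nabla G$.

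\subsection{Local certificates}

A \emph{sequence} will mean a sequence of polynomials of bounded degree, or of vectors or matrices of such polynomials. We suppress the index and write $q_\infty$ for a coefficientwise limit. Analytic functions are said to converge if they converge uniformly on a fixed complex neighborhood. We pass to subsequences without notice. Affine coordinates may depend on the index, provided that they converge. In such coordinates $G$ is itself a convergent sequence.

Let $\Tset$ be $X$ or $\Sset$, and let $p\in\Tset$. On $\Tset\cap B(p,1/k)$, let $\W_k$ be spanned by the products of a polynomial of degree at most $k$ with at most $k$ of the functions
\[
\sqrt{|G|},\qquad \sqrt{1/j\pm(\xi-p)^\alpha}\quad(1\le j\le k,\ 1\le|\alpha|\le k),
\]
where $\xi$ is the variable point. A sequence is \emph{certified at $p$ on $\Tset$} if, for some $k$, all but finitely many of its terms lie in $\Sigma\W_k$. Sums and products of certified sequences are certified. So are squares, nonnegative constants, and $G$ when $p\in X$. Moreover, for every vector sequence $v$,
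\begin{equation}\label{eq:rule}
M\to M_\infty\ \text{ and }\ M_\infty(p)\succ0
\quad\Longrightarrow\quad v^\top Mv\text{ is certified at }p.
\end{equation}
To see this, write $M=M(p)+\sum_{\alpha\ne0}M_\alpha t_\alpha$ with $t_\alpha=(\xi-p)^\alpha$ and $\|M_\alpha\|\le C$. Then use, with $j$ large,
\[
M_\alpha t_\alpha=\tfrac12(CI+M_\alpha)(1/j+t_\alpha)+\tfrac12(CI-M_\alpha)(1/j-t_\alpha)-(C/j)I.
\]

\begin{lemma}\label{lem:glue}
Fix $q_\infty$. Suppose that, for each $p\in\Tset$, every sequence in $\mathcal E$ tending to $q_\infty$ has a subsequence certified at $p$ on $\Tset$. Then there is a finite-dimensional space $\W$ on $\Tset$ such that $\Sigma\W$ contains every $q\in\mathcal E$ near $q_\infty$.
\end{lemma}

\begin{proof}
For each $p$ there is a $k$ such that $\Sigma\W_k$ contains every $q\in\mathcal E$ within $1/k$ of $q_\infty$. Otherwise the counterexamples would form a sequence with no certified subsequence. Finitely many of the balls $B(p,1/k)$ cover $\Tset$. Take a partition subordinate to them, and extend the functions on each part by zero.
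\end{proof}

We first treat contacts with nonzero Hessian. Let $p=0\in X$, and take coordinates with $\partial_yG\ne0$ at $p$, so that $(x,z)$ are coordinates on $X$. Consider a sequence
\begin{equation}\label{eq:form}
q=z^2+\eps r,\qquad r\text{ convergent},\qquad \eps=1\ \text{ or }\ 0<\eps\to0.
\end{equation}
Assume that $f:=q|_X$ is nonnegative on a fixed neighborhood of $p$, that $f_\infty(p)=0$, and that $\partial_z^2f_\infty(p)>0$. By the implicit function theorem, $\partial_zf=0$ defines a curve $(x,\psi(x),\eps\zeta(x))$ on $X$. Along it $q=\eps h(x)$, and $\psi,\zeta,h$ are convergent analytic functions. Each zero of $f$ near $p$ gives a double zero of $h$. By Hurwitz's theorem,
\begin{equation}\label{eq:count}
\text{at most }\tfrac12\operatorname{ord}_0h_\infty\text{ zeros of }f\text{ tend to }p.
\end{equation}

\begin{lemma}\label{lem:corank}
In this setting, suppose that $h_\infty(0)=0$ and $h_\infty\not\equiv0$. Then $q$ is certified at $p$ on $X$. If $\partial_yr_\infty/\partial_yG_\infty>0$ at $p$, it is also certified at $p$ on $\Sset$.
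\end{lemma}

\begin{proof}
By Weierstrass preparation, $h$ is a positive unit times a monic polynomial $\pi(x)$, and $\pi\to x^{2k}$ with $k\ge1$. The roots of $\pi$ are small and $h\ge0$, so $\pi\ge0$ on $\R$. Hence $\pi$ is a sum of two squares.

Let $\lambda(x)=\partial_yr/\partial_yG$ along the curve. There the $y$- and $z$-derivatives of $q-\eps\lambda G$ vanish. Let $\tilde\psi,\tilde\zeta,\tilde\lambda$ be the remainders of $\psi,\zeta,\lambda$ modulo $\pi^2$, which are convergent polynomials. Put $Y=y-\tilde\psi$ and $Z=z-\eps\tilde\zeta$. For a constant $K$,
\[
L:=q-\eps(\tilde\lambda-KG)G
=Z^2+\eps\bigl(T_0(x)+T_1(x)Y+T_2(x)Z+(Y,Z)A(Y,Z)^\top\bigr),
\]
with $T_0,T_1,T_2,A$ convergent. Modulo $\pi^2$ we have $T_0\equiv h$ and $T_1\equiv T_2\equiv0$. Thus $T_0=\pi u$ with $u_\infty(0)>0$, and $T_i=\pi^2t_i$ for $i=1,2$. With $v=(\sqrt\eps\,Y,Z,\sqrt\eps\,\pi)$,
\[
L=\eps\pi(u-\pi)+v^\top
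\begin{pmatrix}A_{11}&\sqrt\eps A_{12}&0\\ \sqrt\eps A_{12}&1+\eps A_{22}&0\\0&0&1+t_1Y+t_2Z\end{pmatrix}v.
\]
The limit of this matrix at $p$ is positive definite for large $K$. If $\eps\to0$, this holds because $A_{11}$ contains the term $K(\partial_yG)^2$. If $\eps=1$, the upper block is half the $(y,z)$-Hessian of $q_\infty-\lambda_\infty(0)G_\infty+KG_\infty^2$. It is positive on the tangent line of $X$, because $\partial_z^2f_\infty>0$, and so it is positive definite for large $K$.

By \eqref{eq:rule}, $L$ is certified on $\Sset$. The difference $q-L$ vanishes on $X$, and it is certified on $\Sset$ when $\lambda_\infty(0)>0$.
\end{proof}

\subsection{The non-PSD case}

\begin{lemma}\label{lem:quartic}
Let $q\to q_\infty$ in $\Ncone(\Sset)$. Suppose that the lowest-order part of $q_\infty|_X$ at $p$ is a quartic form $H$ with distinct roots. Then a subsequence is certified at $p$ on $X$.
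\end{lemma}

\begin{proof}
Take $p=0$ and use the graph coordinates $w$ on $X$. The derivatives of $H$ are coprime cubics, so their ideal contains all forms of degree at least five. By finite determinacy, $q_\infty|_X$ equals $H$ in suitable analytic coordinates. By the versality theorem, the polynomials of degree at most four form a versal unfolding of $H$ \cite[Sections 6 and 8]{AGV}. Hence
\[
q|_X=P_q\circ\Phi_q,\qquad \deg P_q\le4,\qquad P_{q_\infty}=H,
\]
where $P_q$ and the local diffeomorphism $\Phi_q$ are real analytic in $q$. The polynomial $P_q$ is nonnegative on a fixed disk, and $H$ is positive definite. So $P_q\ge0$ on $\R^2$.

By Hilbert's theorem \cite{Hilbert}, $P_q=c_1^2+c_2^2+c_3^2$ with quadratics $c_j$, which we may assume to converge. Their limits are forms with no common complex root, because $H$ has no multiple root. Put $g=(c_1\circ\Phi_q,\,c_2\circ\Phi_q,\,c_3\circ\Phi_q,\,G)$. Then $q=|g|^2+\Lambda G$ near $p$ in $\R^3$, with $\Lambda$ analytic and convergent.

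The vector $g$ depends analytically on the parameters $(q,c)$, and $g_\infty$ has an isolated zero in $\mathbb C^3$. By the Weierstrass finiteness theorem, each coordinate $\xi_i$ is integral over the parameters modulo $g$. Hence there are monic polynomials $\pi_i(\xi_i)\to\xi_i^{k_i}$ with $\pi=Cg$, where $C$ is a convergent analytic matrix. Let tildes denote remainders modulo $(\pi_1^3,\pi_2^3,\pi_3^3)$. The polynomials $q-|\tilde g|^2-\tilde\Lambda G$ and $\pi-\tilde C\tilde g$ have remainder zero. Polynomial division gives
\[
q-|\tilde g|^2-\tilde\Lambda G=\textstyle\sum_i\pi_i^3d_i,\qquad \pi-\tilde C\tilde g=E\pi,
\]
with $d_i$ and $E$ convergent and $E_\infty(0)=0$. Therefore, on $X$,
\[
q=\tilde g^\top\bigl(I-\kappa\tilde C^\top\tilde C\bigr)\tilde g
+\pi^\top\bigl(\kappa(I-E)^\top(I-E)+\diag(\pi_id_i)\bigr)\pi.
\]
For small $\kappa>0$, rule \eqref{eq:rule} applies to both terms.
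\end{proof}

We pass from $X$ to $\Sset$ along chords, as in the boundary lemma of \cite{ZOY}.

\begin{proposition}\label{prop:nonpsd}
If $q_\infty\in\overline{\mathcal E}$ is not PSD, then one cone $\Sigma\W$ on $\Sset$ contains every $q\in\mathcal E$ near $q_\infty$.
\end{proposition}

\begin{proof}
By (O2), each $p\in X$ is covered by \eqref{eq:rule}, by Lemma~\ref{lem:corank} with $\eps=1$, or by Lemma~\ref{lem:quartic}. Lemma~\ref{lem:glue} gives a space $\W'$ on $X$.

Fix a point $a$ with $q_\infty(a)<0$, so that $a\notin\Sset$. For $\xi$ in the interior of $\Sset$, the line through $a$ and $\xi$ meets $X$ in two points $\xi_\pm$. Lagrange interpolation on this line gives
\[
q(\xi)=\theta_+(\xi)q(\xi_+)+\theta_-(\xi)q(\xi_-)-\theta_0(\xi)q(a),\qquad \theta_\pm,\theta_0\ge0.
\]
Since $q(a)<0$ for $q$ near $q_\infty$, the functions $\sqrt{\theta_0}$ and $\sqrt{\theta_\pm}\,\varphi(\xi_\pm)$, $\varphi\in\W'$, suffice in the interior.
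\end{proof}

\subsection{The PSD case}

Let $q$ be a sequence in $\mathcal E$ with a PSD limit. Suppose that $q_\infty$ has rank at least two, so that its zero set is at most a line. Then $q_\infty|_X$ has either at most two zeros, both nondegenerate, or a single zero at which it is bounded below by a positive multiple of $|w|^4$. By \eqref{eq:count}, $q$ has at most two zeros, a contradiction. Hence $q_\infty=z^2$ in suitable coordinates, and the plane $z=0$ meets $\Sset$.

Complete the square and let the coordinate $z$ depend on the index. Then
\begin{equation}\label{eq:square}
q=z^2+\eps\,r(x,y),\qquad 0<\eps\to0,\qquad r\to r_\infty\ne0,\qquad\deg r\le2.
\end{equation}
By \eqref{eq:rule}, $q$ is certified at every point off the plane.

\begin{proposition}\label{prop:secant}
If the plane meets the interior of $\Sset$, then \eqref{eq:square} is certified on $\Sset$ at every point.
\end{proposition}

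\begin{proof}
The section $\Sset_0=\Sset\cap\{z=0\}$ is bounded by a curve $\Gamma$ of positive curvature, and $r_\infty\ge0$ on $\Sset_0$. At each point of $\Gamma$ we are in the setting \eqref{eq:form}, with $h_\infty=r_\infty|_\Gamma$. By (O1), this function has only zeros of finite order.

Suppose that $r_\infty$ and its gradient vanish at a point of $\Sset_0$. Then $r_\infty$ is a positive semidefinite form centered at that point, and its zeros on $\Gamma$ have total order at most four. By \eqref{eq:count}, $q$ has at most two zeros, a contradiction. Thus each zero of $r_\infty$ in $\Sset_0$ lies on $\Gamma$ and has a positive Lagrange multiplier. Lemma~\ref{lem:corank} applies there. At the other points of $\Sset_0$, apply \eqref{eq:rule} to $r$.
\end{proof}

\begin{proposition}\label{prop:tangent}
If the plane is tangent to $X$ at $p$, then a subsequence of \eqref{eq:square} is certified at $p$ on $\Sset$.
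\end{proposition}

\begin{proof}
After a convergent affine change of $w=(x,y)$, the body is given near $p=0$ by
\[
z\ge g(w)=\gamma+|w|^2+O(|w|^3),\qquad \gamma\to0,\qquad g\to\phi.
\]
Normalize $\partial_zG_\infty(0)=1$. Four zeros $p_i=(w_i,g(w_i))$ of $q$ tend to $0$. Since $\nabla q(p_i)$ is a positive multiple of $\nabla G(p_i)$, we have $g(w_i)>0$.

\emph{Step 1: the contacts are the intersection of two conics.}
Let $\mathcal V$ be the space of polynomials of degree less than eight in each of $x$ and $y$. Division by $\prod_i(x-x_i)^2$ and $\prod_i(y-y_i)^2$ sends convergent analytic functions to convergent elements of $\mathcal V$. The elements of $\mathcal V$ that vanish at all $w_i$ form a subspace of codimension $4$. Those whose gradients also vanish there form a subspace of codimension $12$. We may assume that both subspaces converge. Their limits define ideals $I$ and $J$ of the ring $\R\{x,y\}$ of convergent series, of codimensions $4$ and $12$, with $I^2\subseteq J$. Since $q|_X=g^2+\eps r\to\phi^2$, we have $\phi^2\in J$.

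An ideal of codimension four either contains an element of order one, or is spanned by two quadratic forms and all series of order at least three. This leaves three cases.
\begin{itemize}
\item $I=(y,x^4)$ in suitable analytic coordinates. Then $I^2$ has codimension $12$, so $J=I^2\subseteq(y,x^8)$.
\item $I=(y^2,xy,x^3)$ in suitable linear coordinates. Then $I^2$ has codimension $13$, so $xJ\subseteq I^2\subseteq(y,x^6)$.
\item $I=(a,b)$ with coprime quadratic forms $a,b$.
\end{itemize}
In the first two cases $\phi^2$ vanishes to order at least five on a smooth real curve. This is impossible, so the third case holds.

Complete $a,b$ to a basis $a,b,e$ of the quadratic forms, and let $\mathcal B=\spn\{1,x,y,e\}$. This space is complementary to $I$. Hence interpolation at the $w_i$ by elements of $\mathcal B$ is unique and preserves convergence. Subtracting their interpolants from $a$ and $b$ gives quadratics $c_1\to a$ and $c_2\to b$. Let $m$ and $u$ be the interpolants of $g$ and of $1/\partial_zG|_X$, and put $c_3=z-m$. Then $u_\infty(0)=1$, and $c=(c_1,c_2,c_3)$ vanishes at each $p_i$. By B\'ezout's theorem, the $w_i$ are all the complex solutions of $c_1=c_2=0$, and they are simple. So the three gradients $\nabla c_j(p_i)$ are independent.

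Give $x,y$ weight one and $z$ weight two. The ring $\R[x,y,z]$ is a free graded module over $\R[a,b,z-m_\infty]$ with basis $1,x,y,e$. By continuity, every convergent sequence has a convergent expansion $\sum_\alpha\beta_\alpha c^\alpha$ with $\beta_\alpha\in\mathcal B$. If it vanishes at the $p_i$, then $\beta_0=0$. If its gradient vanishes there too, then $\beta_\alpha=0$ for $|\alpha|=1$, and the sequence has the form $c^\top Ac$ with $A$ convergent. In particular,
\begin{equation}\label{eq:gram}
G=\nu^\top c,\qquad q-2zuG=c^\top Ac,
\end{equation}
with $\nu$ and $A$ convergent. The values $\nu_\infty(0)$ and $A_\infty(0)$ are determined by the parts of weight two and four of the limits. These parts are $z-|w|^2$ and $|w|^4-(z-|w|^2)^2$.

Setting $z=|w|^2$ shows that $|w|^4$ is a quadratic form in $a$ and $b$. Write $w=x+\mathrm iy$ and factor this form over $\mathbb C$. It follows that the pencil $\spn\{a,b\}$ either equals $\spn\{\operatorname{Re}w^2,\operatorname{Im}w^2\}$ or contains $|w|^2$.

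\emph{Step 2: the first pencil.}
Take $a+\mathrm ib=w^2$ and $e=|w|^2$. Then $m_\infty=|w|^2$, $\nu_\infty(0)=(0,0,1)$ and $A_\infty(0)=\diag(1,1,-1)$.

We claim that eventually $\gamma\ge0$. Write
\[
c_1+\mathrm ic_2=w^2+\theta|w|^2+\alpha\bar w+\beta w+\kappa,\qquad
\delta:=\max\{|w_1|,\dots,|w_4|,|\alpha|,|\beta|,|\kappa|^{1/2}\},
\]
so that $\theta,\delta\to0$. Suppose that $\gamma<0$ along a subsequence. Since $g(w_i)>0$, we have $\gamma=O(\delta^2)$. On $X$, the first identity in \eqref{eq:gram} gives $c_3=-(\nu_1c_1+\nu_2c_2)/\nu_3$. The second then gives
\[
\delta^{-4}\,q|_X(\delta w)\longrightarrow|w^2+\alpha'\bar w+\beta'w+\kappa'|^2,
\]
where $(\alpha',\beta',\kappa')=\lim(\alpha/\delta,\beta/\delta,\kappa/\delta^2)$. The Taylor coefficients converge as well.

The cubic part of $g^2+\eps r$ is $2\gamma$ times that of $g$, so it is $O(\delta^2)$. Thus the limit has no cubic part, which forces $\alpha'=\beta'=0$. If $\kappa'\ne0$, the two real conics given by $w^2+\kappa'=0$ have two simple nonreal intersections. These would persist, whereas all four solutions of $c_1=c_2=0$ are real. Hence $\kappa'=0$, and so $w_i/\delta\to0$. This contradicts the definition of $\delta$ and proves the claim.

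Now $2z-\frac32G$ is nonnegative on $X$ near $p$. Its limit has a nondegenerate zero with multiplier $\frac12$, so it is certified on $\Sset$ by Lemma~\ref{lem:corank}. Finally,
\[
q=u\,(2z-\tfrac32G)\,G+c^\top\bigl(A+\tfrac32u\,\nu\nu^\top\bigr)c.
\]
The limit of the last matrix at $p$ is $\diag(1,1,\frac12)$, so \eqref{eq:rule} applies.

\emph{Step 3: the second pencil.}
Take $a=|w|^2$. Then $m\to0$ and $\nu_\infty(0)=(-1,0,1)$. Put $\eta=\|m\|+\eps$. We may assume that $\eps/\eta\to\eps_0$ and $m/\eta\to\mu=\mu_0+\mu_1(w)+\mu_2e$, with $\mu_1$ a linear form. These limits are not both zero. We have
\[
q=c_3^2+\eta T,\qquad T:=(2zm-m^2+\eps r)/\eta\longrightarrow2z\mu+\eps_0r_\infty.
\]
With $\Lambda:=2um/\eta$, the sequence $T-\Lambda G$ vanishes at the $p_i$ together with its gradient. So it equals $c^\top Bc$ with $B$ convergent. Let $B^0=B_\infty(0)$. Restricting the limit to $X$ shows that $2\phi\mu+\eps_0r_\infty$ has order at least four, and that its quartic part lies in $B^0_{22}\,b^2+|w|^2\spn\{a,b\}$.

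If $\mu_0=0$, the terms of degree at most three give $\eps_0=0$ and $\mu_1=0$. The quartic terms then give $B^0_{22}=0$ and $\mu_2=0$, a contradiction. Since $m(w_i)=g(w_i)>0$, it follows that $\mu_0>0$. The cubic terms now show that $|w|^2$ divides $\phi_3$. The quartic terms give $2\mu_0\phi_4\equiv B^0_{22}\,b^2$ modulo $|w|^2$. By (O3), $B^0_{22}\ne0$.

To find the sign, take the tangent vector of $X$ at $p_1$ on which $dc_2=1$ and $dc_3=0$. On it $dc_1=-\nu_2/\nu_1\to0$. The second-order necessary condition at $p_1$ therefore yields $B^0_{22}\ge0$ in the limit. With $v=(\sqrt\eta\,c_1,\sqrt\eta\,c_2,c_3)$ we obtain
\[
q=\eta(\Lambda-KG)G+v^\top Mv,\qquad
M_\infty(0)=\begin{pmatrix}B^0_{11}+K&B^0_{12}&0\\B^0_{12}&B^0_{22}&0\\0&0&1\end{pmatrix}.
\]
Here $\Lambda_\infty(0)=2\mu_0>0$, and $M_\infty(0)\succ0$ for large $K$. Rule \eqref{eq:rule} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ovaloid}]
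By Propositions~\ref{prop:nonpsd}--\ref{prop:tangent} and Lemma~\ref{lem:glue}, each point of the compact set $\overline{\mathcal E}$ has a neighborhood whose members in $\mathcal E$ lie in one cone $\Sigma\W$ on $\Sset$. Add up finitely many of these spaces and the affine functions. The resulting cone is closed and contains every exposed ray. Lemmas~\ref{lem:exposed} and~\ref{lem:sos} give the theorem.
\end{proof}

\section{Obstructions to representability}\label{sec:obstruction}

\subsection{A rescaling principle}

The next lemma combines Scheiderer's rescaling at a generic point \cite{Sch} with the fractional exponents of \cite{BKT}. We rescale at a generic point of a boundary stratum, and fractional exponents appear only in the transverse variables.

We use the following standard fact about Newton polytopes. If a finite sum $\sum c_\alpha u^\alpha$ is $O(\sum_{\beta\in B}u^\beta)$ on the open orthant, with $B$ finite, then all its exponents lie in $\conv B$. Given positive weights on the coordinates, $\ini h$ denotes the lowest-weight part of $h$, and its weight is the \emph{order} of $h$.

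\begin{lemma}[Rescaling principle]\label{lem:rescale}
Let $\Tset\subset\R^N$ be compact, semialgebraic and representable. Let $e,s_1,\dots,s_k$ be polynomials that vanish at $p_0$ and have independent gradients there; $e$ may be omitted. Suppose that, near $p_0$, the set $\Tset$ contains $\{e=0,\ s\ge0\}$ and $E:=\{e=0,\ s=0\}$ is a point or a curve. Let $\omega_1,\dots,\omega_k>0$ be linearly independent over $\mathbb Q$. Then there are points $p\in E$ arbitrarily close to $p_0$, each with an integer $D\ge1$, that have the following property.

Choose affine coordinates centered at $p$ and positive weights. If $E$ is a curve, let $\tau$ be one of the coordinates, with nonzero derivative along $E$. Suppose that $s_i$ has order $\omega_i$ and that $\Theta=(\ini e,\ini s,\tau)$ is a polynomial automorphism. Let $\mathcal H$ be a finite set of polynomials that are nonnegative on $\Tset$ near $p$. If a convex quadratic $F$ is nonnegative on $\{\ini h\ge0,\ h\in\mathcal H\}$, then $F(\Theta^{-1}(0,\sigma,\tau))$ is a sum of squares in $\R[\tau,\sigma_1^{1/D},\dots,\sigma_k^{1/D}]$.

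After $p$ is chosen, each $s_i$ may be multiplied by a positive constant and changed by a multiple of $e$.
\end{lemma}

\begin{proof}
Take a semialgebraic space $\W$ from Lemma~\ref{lem:sos}. For a suitable linear function $\tau$, the functions $(\tau,s)$ are coordinates on $\{e=0\}$ near $p_0$. The basis functions of $\W$ are roots of a squarefree polynomial $P$ with coefficients in $\R[\tau,s]$. They are continuous off the zero set of a nonzero polynomial $\Delta=\sum_\alpha\Delta_\alpha(\tau)s^\alpha$. We take $\Delta$ divisible by the leading coefficient and the discriminant of $P$.

Let $\alpha_0$ be the unique exponent of $\Delta$ minimizing $\omega\cdot\alpha$. Choose $p\in E$ with $\Delta_{\alpha_0}(\tau(p))\ne0$, and normalize $\tau(p)=0$. Write $\omega=\sum_j\lambda_jv_j$ with $\lambda_j>0$ and independent positive integer vectors $v_1,\dots,v_k$. Take their directions so close to $\omega$ that $v_j\cdot(\alpha-\alpha_0)>0$ for all other exponents $\alpha$. Under the substitution $s^\alpha=\prod_ju_j^{v_j\cdot\alpha}$, the polynomial $\Delta$ becomes a monomial in $u$ times a unit.

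The Abhyankar--Jung theorem \cite{PR} states that a monic polynomial with analytic coefficients, whose discriminant is a monomial in $u$ times a unit, has roots that are convergent series in $\tau$ and $u^{1/D'}$ for some $D'$. We apply it after clearing the leading coefficient of $P$. For small $\tau$ and $u>0$, each $\varphi\in\W$ is then such a series divided by a monomial in $u$. This form is preserved by a change of $\tau$ and by the permitted changes of $s$. For a suitable $D$, each term is a multiple of $\tau^js^\alpha$ with $\alpha\in D^{-1}\mathbb Z^k$.

Let $\rho_\delta$ be the dilation that multiplies a coordinate of weight $t$ by $\delta^t$, and let $t_0$ be the weight of $\tau$. Fix $\tau\in\R$ and $\sigma>0$. Let $\xi_\delta$ be the point of $\{e=0\}$ with coordinates $(\delta^{t_0}\tau,\delta^{\omega_1}\sigma_1,\dots,\delta^{\omega_k}\sigma_k)$. By the implicit function theorem, $\rho_\delta^{-1}\xi_\delta\to\Theta^{-1}(0,\sigma,\tau)$ as $\delta\to0$. Also $u_j(\xi_\delta)=O(\delta^{\lambda_j})$, so the expansions are valid at $\xi_\delta$. Work modulo the functions with zero expansion, and choose a basis $\varphi_i$ of $\W$ adapted to the filtration by order. Then $\delta^{-\operatorname{ord}\varphi_i}\varphi_i(\xi_\delta)\to\ini\varphi_i(\tau,\sigma)$, and these limits are linearly independent.

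Let $F_\eta=F+\eta(1+|\xi|^2)$ with $\eta>0$. The set $\{F_\eta\le0\}$ is compact, and at each of its points some $\ini h$ is negative. Hence $F_\eta\circ\rho_\delta^{-1}\in\Ncone(\Tset)$ for small $\delta$. Write these quadratics as sums of squares in the rescaled basis. Their values at $\xi_\delta$ converge, so the Gram matrices are bounded. Letting $\delta\to0$ and then $\eta\to0$ expresses $F(\Theta^{-1}(0,\sigma,\tau))$ as a sum of squares from $\spn\{\ini\varphi_i\}$. The Newton polytope excludes negative exponents.
\end{proof}

\subsection{Four local models}

\begin{lemma}\label{lem:models}
Fix $D\ge1$ and a row of the table below, where $Q$ is $y^2$ or $xy$. Some convex quadratic is nonnegative on the given set but, after the substitution, is not a sum of squares in the given ring.
\begin{center}
\begin{tabular}{llll}
\toprule
model&set&substitution&ring\\
\midrule
\textup{(a)} parabolic point&$z\ge y^2-x^3$&$z=y^2-x^3$&$\R[y,x^{1/D}]$\\
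\textup{(b)} nonconvex ridge&$z\le Q,\ x\ge0$&$z=Q-s$&$\R[y,x^{1/D},s^{1/D}]$\\
\textup{(c)} twisted ridge&$z=x^2,\ y\le xz$&$z=x^2,\ y=x^3-s$&$\R[x,s^{1/D}]$\\
\textup{(d)} curved corner&$z=x^2,\ x,y\ge0$&$z=x^2$&$\R[x^{1/D},y^{1/D}]$\\
\bottomrule
\end{tabular}
\end{center}
\end{lemma}

\begin{proof}
In each case we assume $F=\sum_j\varphi_j^2$ for the quadratics $F$ below and derive a contradiction.

(a) We use a degree argument on a cubic curve, in the spirit of Stengle \cite{Stengle}. Let $F=2(z+1)^2+x-\frac12$. It is nonnegative on the set, because $z+1\ge1-x^3>0$ and $2(1-x^3)^2\ge\frac12-x$ when $x\le\frac12$. Modulo $y^2-x^3+1$, write $\varphi_j=A_j(x)+B_j(x)y$. Then
\[
x-\tfrac12=\textstyle\sum_jA_j^2+(x^3-1)\sum_jB_j^2.
\]
The growth as $x\to\infty$ forces every $B_j$ to vanish. The identity then fails for small $x$.

(b) The function $(z-1)^2+(y-x)^2+x$ has a positive minimum $\gamma$ on the set. Let $F$ be this function minus $\gamma$. Each $\varphi=\varphi_j$ is $O(1+x+|y|+|z|)$. We claim that
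\begin{equation}\label{eq:shape}
\varphi=az+by+c(x,s),\qquad a,b\in\R,
\end{equation}
where every monomial $x^\alpha s^\beta$ of $c$ has $\alpha+2\beta\le1$.

If $Q=y^2$, the Newton polytope gives $\varphi=az+b(x,s)y+c(x,s)$ with $a$ constant. At $y=\pm\sqrt s$ we get $|c|+|b|\sqrt s=O(1+x+\sqrt s)$, which proves the claim. If $Q=xy$, the Newton polytope gives $\varphi=az+b(x)y+c(x,s)$ with $a$ constant and $\beta<1$ throughout $c$. At $y=s/x$ we get $c+b(x)s/x=O(1+x+s/x)$, which again proves the claim.

Now regard $y,z$ in \eqref{eq:shape} as independent variables, and put $R=F-\sum_j\varphi_j^2$. As a polynomial in $(y,z)$, $R$ has degree at most two and a constant quadratic part. It vanishes when $z=Q-s$. If $Q=y^2$, it follows that $R=\lambda(Q-s-z)$ with $\lambda$ constant. If $Q=xy$, the quadratic part vanishes in every direction $(1,x)$ and is therefore zero. Thus $R=\lambda(x,s)(Q-s-z)$. The coefficient of $z$ shows that $\lambda$ has no negative exponents, and the coefficient of $y$ shows that the monomials of $x\lambda$ satisfy $\alpha+2\beta\le1$. So $\lambda$ is constant here too.

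Letting $s\to0$ gives $F\ge\lambda(Q-z)$ whenever $x\ge0$. The point $(0,0,1)$ gives $\lambda\ge\gamma>0$. The points $(x,x,1)$ give $x-\gamma\ge\lambda(x^2-1)$, which fails for large $x$.

(c) Put $b=x^3-x$ and $r=(x+1)b$, and let
\[
F=(y-x)^2+\eps\bigl((z+x)(z-1)+x^2-z+\eta\bigr).
\]
After the substitution, $F=(s-b)^2+\eps(r+\eta)$. Since $r<0$ only on $(0,1)$, where $b<0$, for every $\eta>0$ some $\eps>0$ makes $F$ nonnegative for $s\ge0$. Each $\varphi_j$ is $O(1+|x|^3+s)$.

Restrict to $s=b(x)$ with $x\in[-1,0]\cup[1,\infty)$, divide by $\eps$, and let $\eta\to0$. By closedness, $r$ is on this set a sum of squares of functions
\[
\psi=\sum_{0\le\alpha<1}b^\alpha\psi_\alpha(x),\qquad\deg\psi_\alpha\le3-3\alpha.
\]
The bound $\psi^2\le r$ gives $\psi_\alpha(-1)=0$ for all $\alpha$, and $\psi_\alpha(0)=\psi_\alpha(1)=0$ for $\alpha<\frac12$. With the degree bounds, this leaves
\[
\psi=(x+1)\Bigl(c\,x(x-1)+\sum_{1/2\le\alpha\le2/3}c_\alpha b^\alpha\Bigr).
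\]
As $x\to\infty$ we have $\psi=O(x^2)$ and $b^\alpha=x^{3\alpha}+O(1)$. Hence $c_\alpha=0$ for $\alpha<\frac23$. Then $r=O(b^{4/3})$ as $x\downarrow1$, which is false.

(d) Put $\ell=y+x-z$ and $F=\ell^2+2\eps\ell+\eps^2z^2$ with $\eps>0$. On the set, $\ell\ge0$ when $x\le1$, and $F\ge(\ell+\eps)^2$ when $x\ge1$. So $F\ge0$. Since $F$ vanishes at the origin, each $\varphi_j$ lies in the space $V$ spanned by the monomials $x^\alpha y^\beta$ of the ring with $0<\alpha+2\beta\le2$.

An element of $V$ that vanishes on the arc $y=x^2-x$, $1\le x\le2$, is a multiple of $\ell$. Indeed, subtracting a multiple of $\ell$ leaves $\sum_{0\le\beta<1}y^\beta\varphi_\beta(x)$, whose nonzero terms vanish to different orders at $x=1$. Hence the $L^2$ norm on the arc is a norm on a fixed complement of $\R\ell$ in $V$.

On the arc, $F=\eps^2x^4$. We may therefore write $\varphi_j=c_j\ell+\eps\psi_j$ with $\psi_j\in V$ and $\sum_j\|\psi_j\|^2$ bounded independently of $\eps$. Expanding the squares gives
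\[
2\ell+\eps\bigl(x^4-\textstyle\sum_j\psi_j^2\bigr)\in\ell V.
\]
Letting $\eps\to0$ gives $1\in V$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:smooth}}

\begin{proof}
We first collect the properties of almost every $G$.

The Noether--Lefschetz theorem \cite{GH} states that, outside a countable union of proper subvarieties of the coefficient space, a complex projective surface of degree $d\ge4$ is smooth and every curve on it is its complete intersection with another surface. Such a surface contains no conic. Moreover, a quadric section with a multiple component must be a double plane section. This gives (O1) and the finiteness in (O2).

Write the surface locally as a graph $z=\phi(w)$, and remove the linear part by a shear. The pairs consisting of $G$ and a smooth point of $G=0$ form a manifold with two more dimensions than the coefficient space. Since $d\ge5$, the map to $(\phi_2,\dots,\phi_5)$ is a submersion. Thus, for almost every $G$, a semialgebraic condition of codimension three on these forms holds at no point, and one of codimension two holds at finitely many points.

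Let $\phi_2$ be definite. Failure of (O3) has codimension four. Suppose that $q$ is not a square and that $q|_X\ge0$ has a zero with vanishing Hessian. Then $\phi_3=\mu\phi_2$ for a linear form $\mu$, which is a condition of codimension two. Up to a factor, $q=z-\phi_2-\mu z+\kappa z^2$. The quartic and quintic parts of $q|_X$ are
\[
H_\kappa=\phi_4-\mu\phi_3+\kappa\phi_2^2,\qquad \phi_5-\mu\phi_4+2\kappa\phi_2\phi_3.
\]
Requiring some $H_\kappa$ to be plus or minus the square of a real quadratic form imposes one more condition on $\phi_4$. Otherwise every multiple root of $H_\kappa$ is real, and only finitely many pairs of $\kappa$ and a multiple root occur. Nonnegativity makes the quintic part vanish at that root, which imposes one more condition on $\phi_5$. So failure of the second part of (O2) has codimension at least three.

Finally, $\phi_2=0$ has codimension three. At a parabolic point with $\phi_2=y^2$, the differential of the Gaussian curvature is proportional to $(\phi_{xxx},\phi_{xxy})$. So for almost every $G$ the parabolic points form a smooth curve, the curvature changes sign across it, and $\phi_{xxx}\ne0$ at all but finitely many of its points.

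Now let $X=\partial\Sset$, and choose the sign of $G$ so that $\Sset=\{G\ge0\}$ near $X$. Let $U\subseteq X$ be the open set where the second fundamental form is positive definite toward $\Sset$. It contains a point of $X$ farthest from the origin. If $U=X$, then $\Sset$ is an ovaloid, and Theorem~\ref{thm:ovaloid} shows that it is representable.

Otherwise $U$ has a boundary point, because $X$ is connected. The curvature changes sign there, so $\Sset$ is not convex. At every point of some nearby parabolic arc, we can choose coordinates with $\phi_2=y^2$ and with $x^3$-coefficient $-1$. Let $s$ be the polynomial that equals $-|\nabla G|^4$ times the curvature on $X$. With weights $(2,3,6)$ for $(x,y,z)$, and up to positive factors,
\[
\ini G=z-y^2+x^3,\qquad \ini s=x.
\]
If $\Sset$ were representable, Lemma~\ref{lem:rescale} with $e=G$, $\omega=2$, $\tau=y$ and $\mathcal H=\{G\}$ would contradict Lemma~\ref{lem:models}(a).
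\end{proof}

\section{Characterization for quadratic constraints}\label{sec:qcqp}

\subsection{Necessity of the three conditions}

\begin{proposition}\label{prop:necessary}
Under the hypotheses of Theorem~\ref{thm:qcqp}, a representable $\Sset$ satisfies \textup{(C1)--(C3)}.
\end{proposition}

\begin{proof}
By regularity, any subset of the constraints active at a point is the exact active set at some nearby point. We always move to such a point. A \emph{slice} will be the intersection of $\Sset$ with a three-dimensional affine space through that point on which the active gradients stay independent. Slices are representable by \eqref{eq:section}. In Lemma~\ref{lem:rescale}, $\mathcal H$ will consist of the $s_i$ and, when $e$ is present, $\pm e$.

\emph{Condition \textup{(C1)}.} Let $g_1,g_2$ be active, with $g_1$ not of convex type. Suppose first that its tangent form is indefinite. Choose a slice on which it remains indefinite, and let $E=\{g_1=g_2=0\}$. At any nearby point of $E$, let $-z$ and $x$ be the linear parts of $g_1$ and $g_2$. The $y$-axis is then tangent to $E$. Choose the $x$-axis to be a null direction of the tangent form transverse to $E$. After scaling $y$, the weights $(1,\sqrt2,1+\sqrt2)$ give
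\[
\ini g_1=xy-z,\qquad\ini g_2=x.
\]
Lemma~\ref{lem:rescale} with $s=(g_1,g_2)$ and $\tau=y$ contradicts Lemma~\ref{lem:models}(b).

Suppose next that the tangent form is positive semidefinite and nonzero. We may assume that $Q_1(v)>0$ for some $v$ tangent to both constraints. This is clear if the form is definite. If it is not, start at a point where only $g_1$ is active and move along a kernel vector $v_0$. This line lies in $g_1=0$. Where it first leaves $\Sset$, some constraint, which we rename $g_2$, changes sign. That root is simple because the degree is at most two, so $\nabla g_2\cdot v_0\ne0$. The vector $v_0$ is still in the kernel of the tangent form there, so the form is nonzero on the common tangent space.

Take a slice containing $v$, and define $x$ and $z$ as before. After scaling $y$, the weights $(\sqrt2,1,2)$ give $\ini g_1=y^2-z$ and $\ini g_2=x$. This again contradicts Lemma~\ref{lem:models}(b).

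\emph{Condition \textup{(C3)}.} Let $g_1,g_2,g_3$ be active, with $g_1$ not affine. By (C1) and irreducibility, its tangent form is negative semidefinite and nonzero. Choose a slice on which it stays nonzero, and let $\Tset$ be the part of the slice where $g_1=0$. The tangents of the two edges of $\Tset$ span the tangent plane. So $Q_1$ is negative on one of them, say the one with $g_2=0$. Let $z,y,x$ be suitable positive multiples of the linear parts of $g_1,g_2,g_3$. Up to positive factors, the weights $(1,\sqrt2,2)$ for $(x,y,z)$ give
\[
\ini g_1=z-x^2,\qquad\ini g_2=y,\qquad\ini g_3=x.
\]
Lemma~\ref{lem:rescale} with $e=g_1$ contradicts Lemma~\ref{lem:models}(d). So all three constraints are affine.

If $n\ge4$, follow a line in their common zero set until a fourth constraint becomes active. By the preceding argument it is affine too. A transverse four-dimensional section $\Tset$ then lies in $\R^4_+$ and agrees with it near the origin. In Lemma~\ref{lem:rescale}, convexity of $F$ was used only to place $F_\eta\circ\rho_\delta^{-1}$ in $\Ncone(\Tset)$, and here this holds for every $F\ge0$ on $\R^4_+$. So every such quadratic would be a sum of squares in fractional powers. This is false for the Horn form
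\[
(x_1+\dots+x_5)^2-4(x_1x_2+x_2x_3+x_3x_4+x_4x_5+x_5x_1)
\]
with $x_5=1$; see \cite[Example 3.4]{BKT}.

\emph{Condition \textup{(C2)}.} Let $g_1,g_2$ be active at $p$. We may assume that neither is affine. Let $T$ be their common tangent space. If $Q_1$ and $Q_2$ both vanished on $T$, a line in $p+T$ would lie in both quadrics and would reach a third constraint, contrary to (C3). So we may assume that $Q_1(v)=-1$ for some $v\in T$.

Put $s=g_2+Q_2(v)g_1$, and let $H$ be its tangent hyperplane at $p$. Fix $v'\in H\setminus T$, and take a slice containing the directions $v$ and $v'$. Let $z$ and $-y$ be the linear parts of $g_1$ and $s$, and let $v$ be the unit vector of the $x$-axis. With weights $(1,3,2)$,
\[
\ini g_1=z-x^2,\qquad\ini s=\kappa xz-y
\]
for some $\kappa$. The curve $E=\{g_1=s=0\}$ has $z=x^2+O(x^3)$ and $y=\kappa x^3+O(x^4)$. Thus $\kappa\ne0$ exactly when $E$ has nonzero torsion.

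The same normal form holds at nearby points of $E$. Where $\kappa\ne0$, we can arrange $\kappa=1$ by reflecting $x$ and scaling $y$ and $s$. Lemma~\ref{lem:rescale}, applied to the part of the slice where $g_1=0$ with $e=g_1$, $\omega=3$ and $\tau=x$, then contradicts Lemma~\ref{lem:models}(c).

So the torsion vanishes near $p$, and $E$ lies in its osculating plane $y=0$. On that plane $s$ is a combination of $xz$ and $z^2$ that vanishes on $E$, so it is zero. In particular $s(p+v')=0$. As $v'$ was arbitrary, $s$ vanishes on $p+H$ and therefore has an affine factor.
\end{proof}

\subsection{The lifted convex hull}

The construction below uses the cuts of \cite{SZ,BY}, the splitting of \cite{KOY} and the hollows of \cite{YAB}. We include short proofs in the generality that we need.

\begin{lemma}\label{lem:cell}
Let $P$ be a compact convex body, let $g\in\Ncone(P)$ be nonzero, and let $h_1,\dots,h_k$ be affine functions that are nonnegative on $P$ and define facets. Suppose that every boundary point with $g>0$ lies in the relative interior of one of these facets. With $\hat P=\cone\{\hat x\mid x\in P\}$,
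\begin{equation}\label{eq:cell}
\Kcone(P)=\{Y\succeq0\mid g\bullet Y\ge0,\ \ Yh_j\in\hat P\ \ (1\le j\le k)\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $q$ span an exposed ray and not be a multiple of $g$. By Lemma~\ref{lem:exposed}, $q$ has a zero at which $g>0$. If that zero is interior, $q$ is PSD. Otherwise $q$ is nonnegative on a whole hyperplane $h_j=0$. Its homogenization is then convex on the affine hyperplane $\{h_j=1\}\subset\R^{n+1}$, and nonnegative on the intersection of this hyperplane with $\hat P$. Separation gives an affine minorant that is nonnegative on the same intersection. After homogenizing, $q-h_j\ell$ is PSD for some $\ell\in\hat P^*$.

Thus $\Ncone(P)$ is the closed cone generated by $g$, the PSD quadratics and the products $h_j\ell$. Its dual is \eqref{eq:cell}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:qcqp}]
Necessity is Proposition~\ref{prop:necessary}. Assume (C1)--(C3).

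\emph{Filling the hollows.} Let $J$ index the constraints that are active somewhere and are not of convex type. For $j\in J$, condition (C1) shows that $\Sset\cap\{g_j=0\}$ is smooth, compact and open in the quadric $g_j=0$. The quadric is therefore an ellipsoid contained in $\Sset$, with interior $O_j=\{g_j<0\}$. Put $\Sset'=\Sset\cup\bigcup_{j\in J}O_j$.

Let $q\in\Ncone(\Sset)$. The S-lemma for the surface of an ellipsoid \cite{SZ} gives $\lambda_j\in\R$ such that $q-\lambda_jg_j$ is PSD. Either some $\lambda_j\ge0$, or $q\ge0$ on every $O_j$. In both cases $q\in\Ncone(\Sset')+\sum_{j\in J}\R_+g_j$. Hence
\begin{equation}\label{eq:hollow}
\Kcone(\Sset)=\{Y\in\Kcone(\Sset')\mid g_j\bullet Y\ge0\ \ (j\in J)\}.
\end{equation}
A constraint of convex type is concave along some direction, so it stays nonnegative on each $O_j$. The set $\Sset'$ is compact and locally convex. By the Tietze--Nakajima theorem \cite{Val}, it is a finite disjoint union of convex bodies. Let $C$ be one of them.

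\emph{Components with a vertex.} Suppose that three constraints are active at a point of $C$. By (C3), $n=3$ and every such point is a polyhedral vertex. Each edge issuing from a vertex is a segment that ends at another vertex. Hence every facet through a vertex is a polygon, and all adjacent facets are of the same kind. Their union is open and closed in $\partial C$, so $C$ is a polytope. Its facets come from affine constraints, so $C=\Sset'$. It can be divided into $O(m)$ tetrahedra. For a tetrahedron, $\Kcone$ is a linear image of the cone of PSD, entrywise nonnegative matrices of order four \cite{AB}.

\emph{Components without a vertex.} A \emph{ridge} is a connected component of the set of points of $C$ with two active constraints. It is a compact manifold of dimension $n-2$ without boundary. By regularity, exactly one factor in (C2) vanishes at each of its points, so the ridge lies in a hyperplane $H$. It is open in the section by $H$ of one of its two constraint surfaces, so it is an ellipsoid in $H$. There are therefore at most $m(m-1)$ ridges in $\Sset'$.

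The tangent cone of $C$ at a ridge point contains no hyperplane. So the ridge lies in the relative boundary of $C\cap H$, and hence equals it. The sections $C\cap H$ and $C\cap H'$ of two ridges are disjoint. Otherwise a line in $H\cap H'$ would leave $C$ at a point of both ridges.

Cut $C$ along all these hyperplanes, and let $P$ be a full-dimensional cell. The sections that meet $P$ are pairwise disjoint facets of $P$. Since $n\ge3$, the rest of $\partial P$ is connected. Exactly one constraint is active at each of its points, so it is the same constraint $g$ throughout. By continuity, $g$ also vanishes on the relative boundaries of the facets. Lemma~\ref{lem:cell} applies.

Since $g$ has convex type, $P$ lies in one convex sheet of $\{g\ge0\}$, which is described by a second-order cone constraint. The cell $P$ equals the intersection of this sheet with its facet halfspaces, because $\partial P$ lies in the boundary of that intersection. Thus \eqref{eq:cell} consists of one PSD block of order $n+1$ together with second-order cone and linear constraints.

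There are $O(m^2)$ cells and facets in total, and $\Kcone(\Sset')=\sum_P\Kcone(P)$. With \eqref{eq:hollow} and $Y_{00}=1$, this gives a representation of polynomial size.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

A generic smooth body in $\R^3$ with connected boundary has an exact semidefinite formulation for all quadratic objectives precisely when it is convex. For regular quadratic constraints in dimension at least three, such a formulation exists precisely when the known constructions for cuts, unions, hollows and tetrahedra produce one. The representability of the truncated square $\mathcal G$, whose nonconvex side crosses other constraints, is thus special to the plane.

Several cases are not settled here. Theorem~\ref{thm:ovaloid} rests on compactness and gives no bound on the size of the representation. We do not know whether conditions (O1)--(O3) can be dropped. Theorem~\ref{thm:qcqp} does not cover unbounded regions or dependent active gradients.

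\end{document}
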